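# Below percolation: sharp limits for clustering sparse signed networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SPONGE algorithm of Cucuringu, Davies, Glielmo and Tyagi has its largest empirical advantage on sparse signed graphs with many clusters. We determine how far any method can go in this regime, under their signed stochastic block model with $k$ clusters and sign-flip probability $\eta$. Without noise, the clusters percolate at average degree $k$, and the Kesten–Stigum bound is $k-1$. We prove that the recovery threshold is in fact $k-(\kappa+o(1))k/\log k$, for an explicit constant $\kappa\approx0.194$. The same law holds whenever $\eta=o(1/(k\sqrt{\log k}))$. This scale is sharp: for $\eta\ge 2/(k\sqrt{\log k})$, nothing can be recovered below degree $k$. For constant $\eta>0$ we find the threshold to first order, and show that the discrete SPONGE objective with its default parameters attains it.

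## 1 Introduction

Signed clustering asks for a partition of a network in which positive edges lie mostly inside the parts and negative edges mostly between them. Cucuringu, Davies, Glielmo and Tyagi [6] proposed a ratio objective for this task, and a generalized eigenproblem derived from it, called SPONGE. They proved recovery guarantees under a signed stochastic block model (SSBM) with two clusters and edge probability $p\gtrsim(\log n)/n$. Their experiments show the largest gains when the number of clusters $k$ is large, and they list the regime $p=\Theta(1/n)$ as an open direction.

We ask how small the average degree $d=pn$ can be when $k$ is large. Even the noiseless case is not obvious. For $d>k$, the positive edges connect a constant fraction of each cluster. For $d<k$ they leave only small fragments, and the observed negative edges say only that certain fragments belong to different clusters. We measure exactly how much the negative edges are worth.

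**Contributions.** Let $d^*(k,\eta)$ be the degree above which some estimator has a nonvanishing Adjusted Rand Index (ARI), the accuracy measure used in [6].

- We prove that $d^*(k,0)=k-(\kappa+o(1))k/\log k$, with $\kappa$ explicit. The lower bound holds for every estimator, and hence for every tuning or regularization of SPONGE.
- We show that this second-order gain survives noise $\eta\ll 1/(k\sqrt{\log k})$ in full, and disappears for $\eta\ge2/(k\sqrt{\log k})$.
- For constant $\eta>0$, we prove that $d^*$ is an explicit multiple of $k\log k$ to first order. Minimizing the SPONGE objective over equal-sized partitions attains this threshold.

These are statistical limits. The estimators that attain them are not claimed to run in polynomial time.

**Paper outline.** Section 2 reviews earlier work and Section 3 defines the problem. Sections 4 and 5 state the results for low and constant noise, with proof sketches. Section 6 lists open questions. Complete proofs are in the appendices.

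**Notation.** A signed graph $G$ has adjacency matrix $A$, and positive and negative subgraphs $G^+$ and $G^-$. We write $e^\pm(U)$ for the number of edges of $G^\pm$ inside $U$. Throughout,
$$N=n/k,\qquad c=d/k,\qquad L=\log k,$$
so that $p=c/N$. We let $n\to\infty$ first and $k\to\infty$ afterwards. The terms $o_n$, $O_n$, "with high probability" (w.h.p.) and "exponentially small" refer to $n\to\infty$ with all other parameters fixed. Plain $o$, $O$ and $\asymp$ refer to $k\to\infty$.

## 2 Related literature

Cucuringu, Singh, Sulem and Tyagi [7] extended the analysis of [6] to normalized operators and general $k$. They also gave sufficient conditions for regularized versions to work on sparse graphs.

The SSBM is a labelled block model in the sense of Heimlicher, Lelarge and Massoulié [10]. For $k=2$ its threshold is $(1-2\eta)^{-2}$ [12, 15]. For general $k$, Saade, Lelarge, Krzakala and Zdeborová [16] predicted that belief propagation and two spectral methods succeed above the Kesten–Stigum bound, which here equals
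$$d_{\rm KS}=\frac{k^2q(1-q)}{(1-2\eta)^2},\qquad q=\eta+\frac{1-2\eta}{k}.$$
This is $k-1$ when $\eta=0$, and of order $k^2$ for constant $\eta>0$.

**Information-theoretic bounds** have mostly been studied for unsigned graphs. Abbe and Sandon [1] and Banks, Moore, Neeman and Netrapalli [3] showed that the Kesten–Stigum bound can be crossed. The latter also proved lower bounds, using the second moment method of Achlioptas and Naor [2]. Coja-Oghlan, Krzakala, Perkins and Zdeborová [5] gave a variational formula for the threshold in disassortative models. Chin, Mossel, Sohn and Wein [4] located the assortative threshold for many communities up to a constant factor.

We know of no earlier second-order result for the SSBM. For $\eta=0$, the unconditioned second moment bound already fails beyond $d=2\log k$.

Several ingredients below are known. Merging vertices joined by equality constraints appears in [17]. Lemma 2 is a version of the link between recovery and testing developed in [3, 5, 13]. Truncating the second moment on dense subsets is standard; see for example [8]. The constant in Theorem 2 is the natural first moment value, and parallels the condition of Hajek, Wu and Xu [9] for a single hidden community.

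## 3 The recovery threshold and the SPONGE objective

Let $\mathcal P$ be the set of labellings $[n]\to[k]$ that use each label $N$ times. In the SSBM, the planted labelling $\sigma$ is uniform on $\mathcal P$, with clusters $C_1,\dots,C_k$. Each pair is an edge independently with probability $p=d/n$. An edge is given sign $+1$ inside a cluster and $-1$ across clusters. Each sign is then flipped independently with probability $\eta\in[0,1/2)$.

Suppose two partitions place together $P$ and $P'$ of the $T=\binom n2$ pairs, with $P''$ pairs in common. Their Adjusted Rand Index is
$$\mathrm{ARI}=\frac{P''-PP'/T}{(P+P')/2-PP'/T}.$$
An estimator $\hat\sigma$ is a possibly randomized function of $G$ that returns a partition with any number of parts. Define
$$d^*(k,\eta)=\inf\Big\{d:\ \limsup_{n\to\infty}\ \sup_{\hat\sigma}\ \mathbb E\,\mathrm{ARI}(\sigma,\hat\sigma)>0\Big\}.$$
An estimator may discard edges at random, so the set in braces is closed upwards.

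The discrete SPONGE objective [6] of a partition $C_1',\dots,C_k'$ is
$$\sum_{b=1}^k\frac{\mathrm{cut}_{G^+}(C'_b,\overline{C'_b})+\tau^-\,\mathrm{vol}_{G^-}(C'_b)}{\mathrm{cut}_{G^-}(C'_b,\overline{C'_b})+\tau^+\,\mathrm{vol}_{G^+}(C'_b)}.\tag{3.1}$$
Here cut counts crossing edges and vol sums degrees. The comparisons in [6] use $\tau^+=\tau^-=1$.

## 4 Analysis of the SSBM at low noise

Define
$$K(t)=2\int_t^\infty\Big(t-\frac{t^2}{u}\Big)\frac{e^{-u/2}}{\sqrt{2\pi u^3}}\,du,\qquad \kappa=\max_{t>0}K(t).$$
In terms of the standard normal density $\phi$ and tail $\bar\Phi$,
$$K(z^2)=\tfrac43\big[(2z+z^3)\phi(z)-(3z^2+z^4)\bar\Phi(z)\big].$$
Numerically $\kappa\approx0.194$, attained near $z=0.467$.

**Theorem 1.** *Let $\eta=\eta_k\in[0,1/2)$ and $k\to\infty$.*

*(i) If $\eta=o\big(1/(k\sqrt{\log k})\big)$, and in particular if $\eta=0$, then*
$$d^*(k,\eta)=k-(\kappa+o(1))\frac{k}{\log k}.$$

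*(ii) If $\eta\ge 2/(k\sqrt{\log k})$, then $d^*(k,\eta)\ge k$ for all large $k$. If also $\eta=o(1/k)$, then*
$$d^*(k,\eta)=k+o\Big(\frac k{\log k}\Big).$$

So the Kesten–Stigum bound is not tight even without noise. Moreover, recovery is possible while every cluster is still broken into small trees.

**Remark 1.** Part (i) is not a small perturbation of the noiseless case. When $1/L\ll k\eta\ll1/\sqrt L$, the erroneous positive edges make $G^+$ supercritical. Each of the trees that carry the signal then meets many such edges, so the trees cannot be read off from $G^+$.

**Proof sketch.** Let $c=1-\varepsilon$. Suppose the positive components of size at least $s$ in one cluster contain $mN$ vertices, and that there are $zN$ of them. Naming these components costs about $zNL$ nats. Their union contains no negative edge, which would happen by chance with probability about $e^{-m^2N/2}$. The best choice of $s$ gives $m^2/(2z)\sim\kappa/\varepsilon$, so the cluster is visible when $\varepsilon L<\kappa$.

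With noise, we cut $G^+$ into blocks of depth about $R$. Describing the blocks that meet the large trees costs $O(R^{-2})$ extra bits per vertex. It also admits $O(k\eta R)$ foreign vertices per true vertex. Both losses are negligible when $\sqrt L\ll R\ll1/(k\eta)$.

For the lower bounds, we condition on the edges inside the clusters and average over the others. This reduces the problem to an exponential moment of a random colouring of a forest. Noise cuts the forest at rate $k\eta$, which controls overlaps smaller than about $(k\eta)^2/2$. Overlaps larger than $3/(2L)$ are too costly in any subcritical forest. These two ranges cover everything once $k\eta\ge2/\sqrt L$.

## 5 Analysis of the SPONGE objective at constant noise

**Theorem 2.** *Fix $\eta\in(0,1/2)$ and let $I=(1-2\eta)\log\frac{1-\eta}{\eta}$. Then*
$$d^*(k,\eta)=(2+o(1))\frac{k\log k}{I}.$$
*Moreover, fix $\rho>2/I$ and $\zeta>0$, and let $d=\rho k\log k$ with $k$ sufficiently large. Then w.h.p. every minimizer over $\mathcal P$ of (3.1) with $\tau^+=\tau^-=1$ has $\mathrm{ARI}\ge1-\zeta$.*

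The best possible ARI therefore jumps from $0$ to nearly $1$. The default SPONGE objective makes this jump at the optimal degree without knowing $\eta$. That degree is smaller than $d_{\rm KS}$ by a factor of order $k/\log k$.

**Remark 2.** The restriction to equal sizes matters at bounded degree. An isolated positive edge, taken as a cluster, contributes $0$ to (3.1).

**Proof sketch.** On $\mathcal P$, the denominators in (3.1) are nearly constant. When $\tau^\pm=1$, the objective is then nearly an affine function of the log-likelihood. For both bounds we intersect a candidate partition with the planted one. Large intersections are handled by uniform concentration and small ones by exponential moments.

## 6 Discussion and future directions

For large $k$, the two theorems give the lowest density at which the guarantees of [6] could hold in any form, at every fixed noise level. Three questions remain.

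1. We do not determine the second-order constant when $\eta=\beta/(k\sqrt{\log k})$ with $0<\beta<2$. Theorem 1 only shows that it falls from $\kappa$ to $0$ across this range.
2. We do not know whether a polynomial-time algorithm succeeds in the noiseless model for some $d<k-1$.
3. With unequal cluster sizes, the largest cluster percolates first, and the threshold should depend on the size profile.

## Appendix A. Useful facts on sparse random graphs

For $\mu\le1$, let $S_\mu$ be the total size of a Galton–Watson tree with Poisson$(\mu)$ offspring. Then $\mathbb ES_\mu=1/(1-\mu)$ for $\mu<1$, and
$$\mathbb P(S_\mu=j)=\frac{e^{-\mu j}(\mu j)^{j-1}}{j!}\le\frac{e^{-j(\mu-1-\log\mu)}}{\mu\sqrt{2\pi j^3}}.\tag{A.1}$$
By Stirling's formula, the ratio of the two sides tends to $1$ as $j\to\infty$, uniformly in $\mu$. We use the following standard facts [11, 14].

**(F1)** Fix $\mu<1$. The fraction of vertices of $G(N,\mu/N)$ in components of size $j$ tends to $\mathbb P(S_\mu=j)$ in probability. Hence this empirical law converges in total variation. W.h.p., deleting $o_n(N)$ edges leaves a spanning forest. For fixed $\mu'\in(\mu,1]$ and large $N$, the size of the component of a given vertex is stochastically dominated by $S_{\mu'}$.

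**(F2)** In the SSBM, $G^+$ with its labels converges locally to a Galton–Watson tree. Each vertex has Poisson$(c(1-\eta))$ children with its own label, and Poisson$(c\eta)$ children with each other label.

**(F3)** Fix $\mu=1+\varepsilon>1$, and let $\bar\mu<1$ solve $\bar\mu e^{-\bar\mu}=\mu e^{-\mu}$. Up to $o_n(N)$, the 2-core of the giant component of $G(N,\mu/N)$ w.h.p. has $(1-\bar\mu)(1-\bar\mu/\mu)N$ vertices and $\frac\mu2(1-\bar\mu/\mu)^2N$ edges. As $\varepsilon\to0$, the first quantity is $\sim2\varepsilon^2N$, and the second exceeds it by $\sim\frac23\varepsilon^3N$.

**(F4)** If $X$ is binomial with mean $M$ and $0<\alpha<1$, then
$$\mathbb P(X\le\alpha M)\le e^{-M(1-\alpha+\alpha\log\alpha)},\qquad \mathbb P(|X-M|\ge\alpha M)\le2e^{-\alpha^2M/3}.$$
Also $\mathbb P(X\ge t)\le2^{-t}$ for $t\ge6M$.

**Lemma 1.** *Write $g_\mu(s)=\mathbb E(1/s-1/S_\mu)_+$.*

*(a) Let $\mu=1-\varepsilon$ with $\varepsilon\to0$. Then $\sup_{s>0}2\varepsilon s^2g_\mu(s)\to\kappa$. For $s=t/\varepsilon^2$ with $t$ fixed,*
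$$2\varepsilon s^2g_\mu(s)\to K(t),\qquad \mathbb P(S_\mu\ge s)\asymp\varepsilon,\qquad \mathbb E[S_\mu^{-1};S_\mu\ge s]\asymp\varepsilon^3.$$

*(b) For all large $s$ and all $\mu\le1$, we have $g_\mu(s)\le0.54\,s^{-3/2}$.*

*(c) If $\mu\le1+1/(2R)$, a Poisson$(\mu)$ tree reaches generation $R$ with probability at most $4/R$.*

*Proof.* (a) The quantity $\mu-1-\log\mu$ is at least $\varepsilon^2/2$ and is asymptotic to it. Substituting $j=u/\varepsilon^2$ in (A.1) turns the three expectations into Riemann sums. These converge uniformly for $t$ in compact subsets of $(0,\infty)$. For all $s=t/\varepsilon^2$, (A.1) also gives
$$2\varepsilon s^2g_\mu(s)\le2\varepsilon s\,\mathbb P(S_\mu>s)\le C\sqrt t\,e^{-t/2}$$
with $C$ absolute. So very small and very large $t$ do not affect the supremum.

(b) The function $g_\mu$ increases with $\mu$. By (A.1), $s^{3/2}g_1(s)\to4/(3\sqrt{2\pi})<0.54$.

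(c) We may take $\mu=1+1/(2R)$. The survival probabilities satisfy $h_{i+1}=1-e^{-\mu h_i}$. Since $1/(1-e^{-y})\ge1/y+1/2$, we get $1/h_{i+1}\ge1/(\mu h_i)+1/2$. Hence $1/h_R\ge R\mu^{-R}/2\ge R/4$. ∎

## Appendix B. Likelihood ratios and recovery

We allow a slightly more general model. An edge is positive with probability $\pi_1$ inside a cluster and $\pi_0<\pi_1$ across clusters. The SSBM has $(\pi_1,\pi_0)=(1-\eta,\eta)$. Put
$$\theta=\pi_1-\pi_0,\qquad q=\pi_0+\frac\theta k,\qquad\chi=\frac{\theta^2}{q(1-q)},\qquad Y^\sigma_{ij}=\mathbf 1\{\sigma_i=\sigma_j\}-\frac1k .$$
Given $\sigma$, an edge $ij$ is positive with probability $q+\theta Y_{ij}^\sigma$.

Let $\mathbb Q$ be the law of $G(n,p)$ with independent signs, each positive with probability $q$. Define
$$\Lambda_{\sigma'}=\frac{\mathbb P(G\mid\sigma')}{\mathbb Q(G)},\qquad\Lambda=\frac1{|\mathcal P|}\sum_{\sigma'\in\mathcal P}\Lambda_{\sigma'}=\frac{\mathbb P(G)}{\mathbb Q(G)}.$$
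The ratio $\Lambda_{\sigma'}$ is a product over pairs of factors $\Lambda^{ij}_{\sigma'}$, which are independent given $\sigma$. Summing over the three values of $A_{ij}$ gives
$$\mathbb E[\Lambda^{ij}_{\sigma'}\mid\sigma]=1+p\chi Y^\sigma_{ij}Y^{\sigma'}_{ij}\le\exp\big(p\chi Y^\sigma_{ij}Y^{\sigma'}_{ij}\big).\tag{B.1}$$

For $\sigma'\in\mathcal P$ with clusters $C'_b$, call the sets $C_a\cap C_b'$ *cells*, and put
$$r_{ab}=\frac{|C_a\cap C'_b|}N,\qquad v_{ab}=r_{ab}-\frac1k,\qquad\|v\|^2=\sum_{a,b}v_{ab}^2=\sum_{a,b}r_{ab}^2-1 .$$
There are at most $(n+1)^{k^2}$ possible arrays $v$, and $|\mathcal P|\ge k^n/(n+1)^k$. Direct expansion gives
$$\sum_{i,j=1}^nY^\sigma_{ij}Y^{\sigma'}_{ij}=N^2\|v\|^2,\qquad\mathrm{ARI}(\sigma,\sigma')=\frac{\|v\|^2}{k-1}+O_n(1/n).\tag{B.2}$$

**Lemma 2.** *(a) Suppose an event $\mathcal E$, depending on $(\sigma,G)$, holds w.h.p. Suppose also that for every $\zeta>0$ the quantity*
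$$\mathbb E\Big[\mathbf 1_{\mathcal E}\,\frac1{|\mathcal P|}\sum_{\sigma':\,\|v\|^2\ge\zeta}\Lambda_{\sigma'}\Big]\tag{B.3}$$
*is exponentially small. Then $\sup_{\hat\sigma}\mathbb E|\mathrm{ARI}(\sigma,\hat\sigma)|\to0$.*

*(b) Suppose an event $\mathcal A$ depends on $G$ and on independent auxiliary randomness. If $\liminf\mathbb P(\mathcal A)>0$ and $\mathbb Q(\mathcal A)$ is exponentially small, then some estimator has $\liminf\mathbb E\,\mathrm{ARI}>0$.*

*Proof.* Draw $\sigma'$ from the posterior, independently of $\sigma$ given $G$. Its conditional law is $\Lambda_{\sigma'}/(|\mathcal P|\Lambda)$.

(a) We have $\mathbb P(\Lambda\le1/n)=\mathbb E_{\mathbb Q}[\Lambda;\Lambda\le1/n]\le1/n$. Hence $\mathbb P(\|v\|^2\ge\zeta)$ is at most $\mathbb P(\mathcal E^c)+1/n$ plus $n$ times (B.3), and it tends to $0$. View $Y^\sigma$ as a vector indexed by pairs. Then (B.2) gives $\mathbb E\langle Y^\sigma,Y^{\sigma'}\rangle^2=o_n(n^4)$.

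Let $Z$ be the indicator vector of the pairs that $\hat\sigma$ places together, and let $\Gamma=\mathbb E[Y^\sigma(Y^\sigma)^\top\mid G]$. Then
$$\mathbb E\langle Y^\sigma,Z\rangle^2=\mathbb E\,Z^\top\Gamma Z\le n^2\big(\mathbb E\|\Gamma\|_F^2\big)^{1/2}=n^2\big(\mathbb E\langle Y^\sigma,Y^{\sigma'}\rangle^2\big)^{1/2}=o_n(n^4).$$
The numerator of the ARI is $\langle Y^\sigma,Z\rangle+O_n(n)$. Its denominator is affine in $P'\in[0,T]$, so it is at least $\frac12\min(P,T-P)$, which is of order $n^2$. This proves (a).

(b) Say $\mathbb Q(\mathcal A)\le e^{-4\delta n}$. Then $\mathbb P(\mathcal A,\ \Lambda\le e^{3\delta n})\le e^{-\delta n}$. So $\Lambda>e^{3\delta n}$ with probability bounded away from $0$.

By (B.1) and (B.2), $\mathbb E[\Lambda_{\sigma'}\mid\sigma]\le\exp(c\chi N\|v\|^2/2)$ for each fixed $\sigma'$. This is at most $e^{\delta n}$ when $\|v\|^2<\zeta$, for a small enough $\zeta>0$. By Markov's inequality, such labellings w.h.p. contribute at most $e^{2\delta n}$ to $\Lambda$. The posterior sample therefore has $\|v\|^2\ge\zeta$ with probability bounded away from $0$. Now apply (B.2). ∎

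## Appendix C. Proof of Theorem 1

Steps 1–3 prove the lower bounds, and Steps 4–6 the upper bounds.

### C.1 Step 1: Reduction to a colouring of a forest

Consider the model with $\pi_1=1$ and $\pi_0\le\eta$. From it one can generate the SSBM: flip each positive edge with probability $\eta$, and each negative edge with probability $(\eta-\pi_0(1-\eta))/(1-\pi_0)$. It therefore suffices to prove impossibility in this model.

Put $\lambda=\theta/(kq)\in(0,1]$. A positive edge $ij$ contributes the factor
$$\Lambda^{ij}_{\sigma'}=1-\lambda+\lambda k\,\mathbf 1\{\sigma'_i=\sigma'_j\}.$$
Since $1-q=\theta(1-1/k)$, we also have $\chi=k\lambda/(1-1/k)$. Assume that
$$c<1,\qquad c\lambda\le1-1/k.\tag{C.1}$$

Let $H_a$ be the graph inside $C_a$. It has law $G(N,c/N)$, and all its edges are positive. Let $F_a$ be a spanning forest of $H_a$. Keep each edge of $F_a$ independently with probability $\lambda$, and call the resulting components *pieces*. With $\varphi(y)=e^y-1-y$, define for $x\in[0,1]^k$
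$$M_a(x)=\mathbb E\Big[\prod_{\text{pieces }W}\Big(1+\frac1k\sum_{b=1}^k\varphi(|W|x_b)\Big)\ \Big|\ H_a\Big].$$

**Lemma 3.** *Assume (C.1). Suppose that for some $\delta>0$, w.h.p.,*
$$\log M_a(x)\le(1-\delta)N\|x\|^2/2+o_n(N)\quad\text{uniformly in }a\text{ and }x\in[0,1]^k.\tag{C.2}$$
*Then $\sup_{\hat\sigma}\mathbb E|\mathrm{ARI}|\to0$.*

*Proof.* Let $\mathcal E$ be the event that (C.2) holds and that the forests omit $o_n(n)$ edges in total. Condition on $\sigma$ and on graphs $H_1,\dots,H_k$ satisfying $\mathcal E$. Fix an array $v$, with rows $v_a$, and consider the labellings $\sigma'$ with this array.

The sum of $Y^{\sigma'}_{ij}$ over all $(i,j)\in[n]^2$ is $0$. Its sum over those $(i,j)$ with $\sigma_i=\sigma_j$ is $N^2\|v\|^2$. So its sum over unordered pairs in different clusters is $-N^2\|v\|^2/2$. On these pairs $Y^\sigma_{ij}=-1/k$. By (B.1) and (C.1), the product of their factors has expectation at most
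$$\exp\Big(\frac{c\chi}{k}\cdot\frac{N\|v\|^2}2\Big)\le e^{N\|v\|^2/2}.$$
The edges omitted from the forests contribute at most $k^{o_n(n)}$.

The function $k^{-N}\prod_{ij\in F_a}\Lambda^{ij}_{\sigma'}$ is a probability distribution on labellings of $C_a$. It is the law obtained by forming the pieces and giving each an independent uniform label. If row $a$ of the array equals $v_a$, then $\sum_{i\in C_a}v_{a\sigma'_i}=N\|v_a\|^2$. By Markov's inequality, this event has probability at most
$$e^{-N\|v_a\|^2}\ \mathbb E\prod_W\frac1k\sum_be^{|W|v_{ab}}\ \le\ e^{-N\|v_a\|^2}M_a(|v_{a1}|,\dots,|v_{ak}|).$$
Here we used $\sum_bv_{ab}=0$ and $\varphi(y)\le\varphi(|y|)$.

Multiplying these bounds, the array $v$ contributes at most $\exp(-\delta N\|v\|^2/2+o_n(n))$ to (B.3). There are polynomially many arrays, so Lemma 2(a) applies. ∎

We will use one elementary inequality. Put $L'=L-3\log L$. For $y\ge0$ we have $\varphi(y)\le e^y\min(y,y^2)$ and $e^y/k\le L^{-3}e^{(y-L')_+}$. Therefore
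$$\log\big(1+\varphi(y)/k\big)\le(y-L')_++L^{-3}\min(y,y^2).\tag{C.3}$$

### C.2 Step 2: The lower bound in (i)

Take $\pi_0=0$, so that $\lambda=1$. Let $c=1-\varepsilon$, where $\varepsilon=y/L$ and $y>\kappa$ is fixed. Then (C.1) holds for large $k$, and the pieces are the components of $H_a$.

For nonnegative $t_b$ we have $1+\sum_bt_b\le\prod_b(1+t_b)$. Together with (F1), this gives
$$\log M_a(x)\le N\sum_b\mathbb E\big[S_c^{-1}\log\big(1+\varphi(S_cx_b)/k\big)\big]+o_n(N).$$
The error is uniform in $x$, because the integrand lies in $[0,1]$.

By (C.3) and Lemma 1(a), each term with $x_b>0$ is at most
$$L'g_c(L'/x_b)+L^{-3}x_b^2\,\mathbb ES_c\ \le\ \Big(\frac{\kappa+o(1)}{2\varepsilon L'}+\frac1{\varepsilon L^3}\Big)x_b^2=\Big(\frac\kappa y+o(1)\Big)\frac{x_b^2}2 .$$
So (C.2) holds for large $k$. Hence $d^*(k,\eta)\ge k-yk/L$ for every $\eta$.

### C.3 Step 3: The lower bound in (ii)

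Take $\pi_0=2/(k\sqrt L)$ and any $c<1$. Then $1-\lambda=(2+o(1))/\sqrt L$, and (C.1) holds. None of the requirements on $k$ below depends on $c$.

Put $x_*=3/(2L)$. Call $b$ *large* if $x_b>x_*$, and *small* otherwise. Set $f(j)=k^{-1}\sum_{b\text{ small}}\varphi(jx_b)$. The factor of a piece $W$ in $M_a(x)$ is at most
$$(1+f(|W|))\prod_{b\text{ large}}\big(1+\varphi(|W|x_b)/k\big).$$

*Large coordinates.* The function $j\mapsto(jx_b-L')_+$ is superadditive, so its sum over pieces is at most its sum over components of $H_a$. Apply (C.3), (F1) and Lemma 1(b), noting that $L'/x_b\ge L'$. For every choice of kept edges,
$$\begin{aligned}\sum_W\log\big(1+\varphi(|W|x_b)/k\big)&\le N\big(L'g_c(L'/x_b)+L^{-3}x_b\big)+o_n(N)\\&\le Nx_b^2\Big(\frac{0.54}{\sqrt{x_*L'}}+\frac1{x_*L^3}\Big)+o_n(N)\\&\le0.45\,Nx_b^2+o_n(N).\end{aligned}$$

*Small coordinates.* Root each tree of $F_a$. Let $D_i$ consist of $i$ and those descendants of $i$ that are joined to it by kept edges. Expand $\prod_W(1+f(|W|))$ as a sum over families of pieces.

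Consider disjoint subtrees $W_1,\dots,W_j$ with top vertices $i_1,\dots,i_j$. If they are all pieces, then $D_{i_l}=W_l$ for each $l$. The event $D_{i_l}=W_l$ depends only on the edges from vertices of $W_l$ to their children, so these $j$ events are independent. Summing over families and then dropping the disjointness constraint gives
$$\mathbb E\Big[\prod_W(1+f(|W|))\ \Big|\ H_a\Big]\le\prod_{i\in C_a}\big(1+\mathbb E[f(|D_i|)\mid H_a]\big).\tag{C.4}$$

Extend the percolation to all edges of $H_a$, which produces a copy of $G(N,c\lambda/N)$. Let $s_i\ge|D_i|$ be the size of the component of $i$ in this graph, and put $V=\sum_{i\in C_a}s_i^2e^{x_*s_i}$. For small $b$ we have $\varphi(jx_b)\le x_b^2j^2e^{x_*j}$. So the logarithm of (C.4) is at most
$$k^{-1}\,\mathbb E[V\mid H_a]\sum_{b\text{ small}}x_b^2 .$$

Since $\lambda-1-\log\lambda\ge(2+o(1))/L$, the bound (A.1) gives
$$\mathbb E\big[S_\lambda^2e^{x_*S_\lambda}\big]=O\Big(\sum_j j^{1/2}e^{-0.4j/L}\Big)=O(L^{3/2}).$$
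By the convergence and the domination in (F1), $V/N$ converges in $L^1$ to $\mathbb E[S_{c\lambda}^2e^{x_*S_{c\lambda}}]=O(L^{3/2})$. The same then holds for $\mathbb E[V\mid H_a]/N$. For large $k$ it follows that $k^{-1}\mathbb E[V\mid H_a]\le0.45N$ w.h.p.

The two estimates give (C.2) with $\delta=0.1$. As $c<1$ was arbitrary, $d^*(k,\eta)\ge k$.

### C.4 Step 4: Cutting the positive graph into blocks

We return to the SSBM, with $\gamma:=k\eta=o(L^{-1/2})$. Fix $0<y<\kappa$ and put $\varepsilon=y/L$. Choose $d$ so that $\mu:=c(1-\eta)=1-\varepsilon$. Then $d=k-(y+o(1))k/L$, and $c\le1$ for large $k$.

Let $t$ maximize $K$, and set
$$s=t/\varepsilon^2,\qquad m=\mathbb P(S_\mu\ge s),\qquad z=\mathbb E[S_\mu^{-1};S_\mu\ge s].$$
By Lemma 1(a), $m\asymp L^{-1}$ and $z\asymp L^{-3}$. The inequality $(m-2sz)^2\ge0$ gives
$$\frac{m^2}{2z}\ge2sm-2s^2z=2s^2g_\mu(s)=\frac{\kappa+o(1)}\varepsilon,\qquad\text{so}\qquad zL\le\Big(\frac y\kappa+o(1)\Big)\frac{m^2}2.\tag{C.5}$$

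Let $B$ be the union of the components of $G^+[C_1]$ of size at least $s$. By (F1), w.h.p. $B$ has $(m+o_n(1))N$ vertices and $(z+o_n(1))N$ components.

Choose integers $R=R_k$ with $R/\sqrt L\to\infty$ and $\gamma R\to0$. The mean positive degree $d_+=dq$ then satisfies $d_+\le1+\gamma\le1+1/(2R)$ for large $k$.

Give every pair of vertices an independent coin that shows heads with probability $1/R$. A positive edge is *marked* if its coin shows heads and it is the middle edge of a simple path with $2R+1$ edges in $G^+$. The *blocks* are the components of $G^+$ after the marked edges are removed. They depend only on $G^+$ and the coins. Let $U_0$ be the union of the blocks that meet $B$.

**Lemma 4.** *As $k\to\infty$,*
$$\limsup_n\frac{\mathbb E|U_0\setminus B|}N=O(\gamma Rm),\qquad\limsup_n\frac{\mathbb E\,\#\{\text{marked edges meeting }U_0\}}N=O\Big(\frac m{R^2}\Big).$$

*Proof.* Call a simple path $u_0u_1\dots u_\ell$ in $G^+$ an *exit path* if $u_0\in B$, $u_1\notin C_1$, and every edge other than the first $R$ and the last $R$ shows tails.

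Each vertex of $U_0\setminus B$ ends an exit path. To see this, take a shortest unmarked path to it from $B$. Its second vertex is a positive neighbour of $B$ outside $B$, so it lies outside $C_1$. An edge of the path outside the first and last $R$ is the middle of a path with $2R+1$ edges. Being unmarked, it shows tails.

Each marked edge that meets $U_0$ and is not inside $B$ is the last edge of an exit path. Indeed, take the endpoint that is closer to $B$ along unmarked edges, and append the marked edge to a shortest unmarked path to that endpoint.

We may count these paths in the limiting tree (F2). For fixed $\ell$, the number of exit paths from a given vertex is a local quantity. It is bounded by the number of paths of length $\ell$ from that vertex, which has bounded second moment. So its expectation converges, and the same holds if the last edge is required to be marked. For every $n$, the expectation is at most $d_+^\ell(1-1/R)^{\ell-2R}$, which is summable in $\ell$.

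In the tree, the event that the root lies in $B$ is independent of the subtrees of its children with other labels. The expected number of exit paths from the root is therefore at most
$$m\gamma\sum_{\ell\ge1}d_+^{\ell-1}(1-1/R)^{\ell-2R}=O(\gamma Rm).$$
This proves the first bound.

If the last edge is marked, then its coin shows heads and $u_\ell$ has a descendant $R$ generations below it. By Lemma 1(c), this costs a further factor of at most $4/R^2$. Such edges contribute $O(\gamma m/R)=O(m/R^2)$.

Finally, consider a marked edge inside $B$, again in the tree. On one side of it, at least $s/2$ vertices are connected to its endpoint within $C_1$. The other side has height at least $R$ in $G^+$, and the coin shows heads. For each orientation of the edge these three events are independent. Such edges contribute at most $\mu\,\mathbb P(S_\mu\ge s/2)\cdot4/R^2=O(m/R^2)$. ∎

### C.5 Step 5: The upper bound in (i)

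For $\alpha>0$, let $\mathcal A$ be the event that $G^+$ has at most $n$ edges and that some union of blocks $U$ has the following properties.

1. $|U|\ge(1-\alpha)mN$.
2. $G^+[U]$ has at most $(1+\alpha)zN$ components.
3. At most $\alpha m^2N$ marked edges meet $U$.
4. $e^-(U)\le\alpha m^2N$.

*Under $\mathbb P$.* We check that $U_0$ qualifies. The bound on the number of positive edges holds w.h.p., since $d_+<2$. Properties 1 and 2 hold w.h.p., because $B\subseteq U_0$ and every component of $G^+[U_0]$ contains a component of $G^+[B]$.

The two bounds in Lemma 4 are $o(m)$ and $o(m^2)$ respectively, since $\gamma R\to0$ and $mR^2\to\infty$. Now condition on $\sigma$, $G^+$ and the coins. Each remaining pair is a negative edge with probability at most $p$, and with probability at most $2p\eta$ if it lies inside a cluster. The conditional mean of $e^-(U_0)$ is thus at most
$$p\eta|B|^2+p\,|U_0|\,|U_0\setminus B|.$$
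This is $o(m^2)N$ whenever $|B|\le2mN$ and $|U_0\setminus B|=o(m)N$.

By Markov's inequality, we can therefore choose $\alpha=\alpha_k\to0$ so that $\liminf_n\mathbb P(\mathcal A)\ge1/2$ for all large $k$.

*Under $\mathbb Q$.* Condition on the coins and on $G^+$, assumed to have at most $n$ edges. We first count the unions of blocks with properties 2 and 3.

Choose one vertex in each component of $G^+[U]$, and start from the blocks of these vertices. Examine the marked edges meeting the current set one at a time, in a fixed order. For each, record one bit saying whether both endpoints lie in $U$, and if so add their blocks. This reconstructs $U$ using at most $\alpha m^2N$ bits. With $j=(1+\alpha)zN$, the number of candidates is at most
$$\Big(\frac{en}j\Big)^j2^{\alpha m^2N}=\exp\big((1+o(1))zLN+o(m^2)N\big)\le\exp\Big(\Big(\frac y\kappa+o(1)\Big)\frac{m^2N}2\Big),$$
where the last step is (C.5).

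Under $\mathbb Q$, the pairs outside $G^+$ are negative edges independently, each with probability at least $p(1-q)$. For a candidate with property 1, $e^-(U)$ is therefore binomial with mean at least $(1-o(1))m^2N/2$. By (F4), property 4 has probability at most $\exp(-(1-o(1))m^2N/2)$.

Since $y<\kappa$, a union bound shows that $\mathbb Q(\mathcal A)$ is exponentially small for all large $k$. Lemma 2(b) gives $d^*\le k-(y+o(1))k/L$. Letting $y\to\kappa$ here and in Step 2 proves (i).

### C.6 Step 6: The upper bound in (ii)

Let $\eta=o(1/k)$. Fix $y>0$, put $\varepsilon=y/L$, and choose $d$ so that $c(1-\eta)=1+\varepsilon$. Then $d=k+(y+o(1))k/L$ and $1\le d_+=1+o(1)$.

Let $\mathcal A$ be the event that $G^+$ contains a connected subgraph of minimum degree at least $2$, with $j\le3\varepsilon^2N$ vertices and $j-1+h$ edges, where $\varepsilon^3N/2\le h\le\varepsilon^3N$. By (F3) applied to $G^+[C_1]$, this event holds w.h.p. for large $k$.

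We count such graphs up to isomorphism. Choose a spanning tree, and replace each of the other $h$ edges by two pendant edges. The result is a tree with $j'=j+2h$ vertices and exactly $2h$ leaves, together with a pairing of the leaves. Root it at a non-leaf and embed it in the plane. Its contour walk has fewer than $2j'$ steps and changes direction $4h-1$ times. So there are at most $(ej'/2h)^{4h}$ such trees, and at most $(2h)^h$ pairings.

Under $\mathbb Q$, the graph $G^+$ has law $G(n,d_+/n)$. The expected number of subgraphs with given $j$ and $h$ is at most
$$\Big(\frac{ej'}{2h}\Big)^{4h}(2h)^h\,n^j\Big(\frac{d_+}n\Big)^{j-1+h}\le n\Big[\Big(\frac{ej'}{2h}\Big)^4\,\frac{2h}n\,d_+^{\,j'/h}\Big]^h.$$
Since $j'/h=O(L)$ and $2h/n\le1/k$, the bracket is at most $k^{-1+o(1)}$. Summing over $j$ and $h$ shows that $\mathbb Q(\mathcal A)$ is exponentially small.

Lemma 2(b) gives $d^*\le k+(y+o(1))k/L$. As $y>0$ was arbitrary, this and Step 3 prove (ii). ∎

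## Appendix D. Proof of Theorem 2

Here $\eta$ is fixed, $\theta=1-2\eta$, and $c=\rho L$ for a constant $\rho$. Put
$$\xi=\log\frac{1-\eta}\eta,\qquad \chi_0=\frac{\theta^2}{\eta(1-\eta)}.$$
Then $I=\theta\xi$. Also $\chi\le\chi_0$, because $\eta\le q\le1/2$.

### D.1 Step 1: Concentration and counting

Let $f$ be a function on $\{0,\pm1\}$ with $f(0)=0$ and $|f|=O(1)$. For $U$ inside a cluster, $\sum_{i<j\in U}f(A_{ij})$ is a sum of independent bounded terms with variance $O(LN)$. Apply Bernstein's inequality and take a union bound over the $k2^N$ choices of $U$. W.h.p., for all such $U$,
$$\sum_{i<j\in U}f(A_{ij})\le\mathbb E\Big[\sum_{i<j\in U}f(A_{ij})\,\Big|\,\sigma\Big]+O(\sqrt L)\,N.\tag{D.1}$$

Let $J(r)=r\log(kr)-r+1/k\ge0$. By the entropy bound on multinomial coefficients, the number of $\sigma'$ with a given array $(r_{ab})$ is at most
$$k^n\exp\Big(-N\sum_{a,b}J(r_{ab})\Big).\tag{D.2}$$

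Given a constant $r_0\in(0,1]$, call a cell *heavy* if $r_{ab}\ge r_0$, and *light* otherwise. By Taylor's formula,
$$\frac{J(r)}{(r-1/k)^2}=\int_0^1\frac{(1-t)\,dt}{(1-t)/k+tr},$$
which decreases in $r$. Hence, for large $k$,
$$J(r_{ab})\ge r_{ab}\big(L-\log(e/r_0)\big)\ \text{ on heavy cells},\qquad J(r_{ab})\ge\frac{L}{2r_0}v_{ab}^2\ \text{ on light cells}.\tag{D.3}$$

### D.2 Step 2: The lower bound

Let $\rho I/2=1-3\delta$ with $\delta>0$, and take $r_0=\min\{1,1/(2\rho\chi_0)\}$.

For a pair inside a cell, $\log\Lambda^{ij}_{\sigma'}=f(A_{ij})$, where
$$f(1)=\log\frac{1-\eta}q,\qquad f(-1)=\log\frac\eta{1-q}.$$
Its mean is $p$ times the Kullback–Leibler divergence of Bernoulli$(1-\eta)$ from Bernoulli$(q)$. This is at most $pI$, since $\eta\le q\le1-\eta$.

Let $\mathcal E$ be the event (D.1) for this $f$. On $\mathcal E$, for large $k$, the pairs inside a heavy cell contribute to $\log\Lambda_{\sigma'}$ at most
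$$\big(cIr_{ab}^2/2+O(\sqrt L)\big)N\le(1-2\delta)Lr_{ab}N.$$

Inside a cell, $Y^\sigma_{ij}Y^{\sigma'}_{ij}=(1-1/k)^2$. For a heavy cell, $0\le v_{ab}\le r_{ab}(1-1/k)$. So by (B.2), the sum of $Y^\sigma_{ij}Y^{\sigma'}_{ij}$ over unordered pairs not inside a heavy cell is at most $\frac{N^2}2\sum_{\rm light}v_{ab}^2$. By (B.1), the product of their factors has expectation at most
$$\exp\Big(\frac{c\chi_0N}2\sum_{\rm light}v_{ab}^2\Big).$$

By (D.3), $J(r_{ab})\ge(1-\delta)Lr_{ab}$ on heavy cells and $J(r_{ab})\ge c\chi_0v_{ab}^2$ on light cells. Using (D.2), each array therefore contributes to (B.3) at most
$$(n+1)^k\exp\Big(-\delta LN\sum_{\rm heavy}r_{ab}-\frac{c\chi_0N}2\sum_{\rm light}v_{ab}^2\Big)\le(n+1)^ke^{-N\|v\|^2}$$
for large $k$. Lemma 2(a) gives $d^*\ge\rho kL$.

### D.3 Step 3: Inaccurate partitions have a low score

Now let $\rho>2/I$. Define
$$\mathrm{sc}(\sigma')=\sum_b\big(e^+(C'_b)-e^-(C'_b)\big),\qquad \mathrm{sc}_0=\theta cn/2 .$$
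W.h.p. $\mathrm{sc}(\sigma)=\mathrm{sc}_0+o_n(n)$.

For a given array, put $w=k^{-1}\sum_{\rm heavy}r_{ab}^2$. There are at most $k/r_0$ heavy cells. By (D.1) with $f(A_{ij})=A_{ij}$, the pairs inside them contribute at most $(w+o(1))\,\mathrm{sc}_0$ to the score.

Let $X$ be the rest of the score. We have $\mathbb Ee^{\xi A_{ij}}=1$ for pairs in different planted clusters, and $\mathbb Ee^{\xi A_{ij}}=1+p\chi_0$ for pairs in the same cluster. The light cells contain at most $r_0nN/2$ pairs, so
$$\mathbb Ee^{\xi X}\le e^{c\chi_0r_0n/2}.$$
By (D.2) and (D.3), at most $\exp(n[(1-w)L+\log(e/r_0)])$ labellings have the given array.

Apply Markov's inequality and take a union bound over labellings and arrays. W.h.p., every $\sigma'\in\mathcal P$ satisfies
$$\xi X\le n\big[(1-w)L+\log(e/r_0)+1+c\chi_0r_0/2\big],$$
and hence
$$\frac{\mathrm{sc}(\sigma')}{\mathrm{sc}_0}\le w+(1-w)\frac2{\rho I}+\frac{\chi_0r_0}I+o(1).$$

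If $\mathrm{ARI}(\sigma,\sigma')<1-\zeta$, then (B.2) gives $w\le1-\zeta/2$ for large $k$ and $n$. Choose $r_0$ small in terms of $\eta$, $\rho$ and $\zeta$. We obtain a constant $\delta>0$, independent of $k$, such that w.h.p., for all $\sigma'\in\mathcal P$,
$$\mathrm{ARI}(\sigma,\sigma')<1-\zeta\quad\Longrightarrow\quad\mathrm{sc}(\sigma')\le(1-\delta)\,\mathrm{sc}_0.\tag{D.4}$$

### D.4 Step 4: Putting it together

When $\tau^+=\tau^-=1$, the term of (3.1) belonging to a set $C$ equals
$$1-\frac{2\big(e^+(C)-e^-(C)\big)}{\mathrm{cut}(C,\overline C)+2e^+(C)},$$
where cut now counts edges of both signs.

There are at most $(ek)^N$ sets of size $N$. By (F4), w.h.p. all of them satisfy
$$\mathrm{cut}(C,\overline C)=\big(1+O(k^{-1/3})\big)dN,\qquad e^+(C)+e^-(C)=O(LN).$$
Uniformly over $\sigma'\in\mathcal P$, the objective (3.1) therefore equals
$$k-\frac2{dN}\Big(\mathrm{sc}(\sigma')+O(k^{-1/3})\,\mathrm{sc}_0\Big).$$

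Comparing with the planted partition, every minimizer has score at least $(1-o(1))\,\mathrm{sc}_0$. By (D.4), its ARI is at least $1-\zeta$ once $k$ is large. In particular $d^*\le\rho kL$. Together with Step 2, this proves the theorem. ∎
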